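# Frequency Response Identification of Low-Order Systems on Arbitrary Grids: Sharp Finite-Sample Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the frequency response of a system of unknown order $\kappa$ from $N$ noisy measurements at each of $M$ frequencies. For a Loewner nuclear norm estimator, Honarpisheh and Sznaier gave an error bound that is at best of order $\sqrt{\kappa M\ln M/N}$. We give two tractable estimators whose guarantees hold on every frequency grid. The first covers MIMO systems and bounds the error at each frequency by a computable leverage score. The same score, at a model order smaller by a constant factor, is a lower bound for all estimators. On equally spaced grids this improves the earlier bound by a factor of order $M$, and on full-band equally spaced grids it yields the minimax $\mathcal H_\infty$ rate. The second estimator, for SISO systems, needs no stability assumption. Its Euclidean error is of order $\sqrt{\kappa\ln(eM/\kappa)/N}$, which is minimax on every grid. No tuning of the Loewner estimator attains these rates.

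## I. Introduction

A frequency response experiment measures a system at finitely many frequencies. The grid may be logarithmic, confined to a band, or refined near a resonance. If the system has low order, its values at different frequencies are tied together, so additional frequencies should improve the estimate at each of them.

Honarpisheh and Sznaier [1] studied this problem for a SISO system of order $\kappa$ that is analytic and bounded by $K$ in a disk of radius $\rho>1$, with noise bounded by $\bar\eta$. Their frequencies are the midpoints of a partition of $[\delta_m,\pi-\delta_m]$ with cell widths in $[h_{\min},h_{\max}]$. For sufficiently small $\delta_m$ and $h_{\max}$, their main theorem states that Loewner nuclear norm minimization (LNNM) satisfies, with probability at least $1-\delta$,

$$
\|\hat w-w^\star\|_\infty\le C\bar\eta\sqrt{\kappa\Big(1+\frac{4K}{\rho-1}\Big)}\;\frac{(-\ln\sin\delta_m)\sqrt{h_{\max}}}{Mh_{\min}^2}\sqrt{\frac{\ln(M/\delta)}{N}}. \tag{1}
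$$

Their argument bounds the Euclidean error by the same quantity. Since $h_{\min}\le\pi/M$, the bound grows at least like $\sqrt M$. They leave open the correct dependence on $M$ and the MIMO case.

Related guarantees mostly rely on regular sampling. Tsiamis et al. [2] obtain a cube-root $\mathcal H_\infty$ rate for the empirical transfer function estimate. Shah et al. [3] obtain a squared $\mathcal H_2$ error of order $M^{-1/2}$ from equally spaced frequencies. In the time domain, truncating the impulse response gives nearly parametric rates, with a length that grows with the signal-to-noise ratio [4], [5]. On the roots of unity, a Fourier transform turns our problem into denoising an unknown linear recurrence. For that problem, Ostrovskii [6] gives a tractable estimator whose squared error is minimax up to a factor of about $\ln^2(e\kappa)\ln(eM/\kappa)$. This reduction is not available on other grids.

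*Contributions:*

- We prove a frequency-by-frequency bound for MIMO systems on every grid (Theorem 1). It involves neither $K$ nor a smallness condition. On equally spaced grids it replaces $\sqrt{M\ln M/N}$ by $\sqrt{\ln M/(MN)}$.
- We extend the estimate to a stable model that attains the minimax $\mathcal H_\infty$ rate on regular grids (Corollary 1).
- We attain the minimax Euclidean error for SISO systems on every grid, with no prior information about the system (Theorem 2).
- We prove the corresponding lower bounds (Theorem 3), and show that these rates require an estimator other than LNNM (Proposition 1).

Several ideas come from earlier work. Local rational fitting appears in [7], Laguerre models in [8], and reproducing-kernel variance formulas in [9]. The comparison of a fitted filter with an oracle filter through their product is due to Juditsky and Nemirovski [10]; see also [6]. Convex rational fitting with a positive denominator is used in [11]. Our decomposition into disks and annuli is modeled on the complex cells of Binyamini and Novikov [12]. Order selection follows Lepski [13].

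Section II fixes notation and Section III defines the estimators. Section IV proves the upper bounds and Section V the lower bounds. Section VI lists what remains open.

## II. Preliminaries

### A. Notation

We write $j=\sqrt{-1}$ and $\mathbb T$ for the unit circle. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. For a function, $\|G\|_\infty=\sup_{\mathbb T}\|G\|$. The letters $c,C$ denote positive absolute constants.

The space of complex polynomials of degree at most $m$ is $\mathcal P_m$. The sum of the moduli of the coefficients of $F$ is $\|F\|_1$. This norm is submultiplicative.

As in [1], $z$ is the delay variable. A system of order at most $\kappa$ is

$$G(z)=\mathbf D+z\mathbf C(I-z\mathbf A)^{-1}\mathbf B,$$

with real matrices and $\mathbf A$ of size $\kappa$. It has $n_u$ inputs and $n_y$ outputs, and we put $p=n_u+n_y$. The class $\mathcal G(\kappa,\rho)$ consists of the systems for which $\mathbf A$ can be chosen with spectral radius at most $1/\rho$. It contains the systems of order $\kappa$ allowed in [1], for every $K$.

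The grid is $z_r=e^{j\theta_r}$, where $0<\theta_1<\dots<\theta_M<\pi$ are arbitrary and $M\ge2$. We use the following notation:

- $\mathcal Z=\{z_r,\bar z_r:1\le r\le M\}$;
- $h=\max_r(\theta_{r+1}-\theta_r)$ and $W=\theta_M-\theta_1$;
- $\bar h$ is the longest arc between neighboring points of $\mathcal Z$.

For the grids of [1], $h\le h_{\max}$ and $\bar h\le h_{\max}+2\delta_m$.

### B. Laguerre Models and Leverage

Given $\rho>1$ and $\zeta\in\mathbb T$, set

$$
a=\rho^{-2},\qquad T=\frac{1+a}{1-a}=\coth(\ln\rho),\qquad b_\zeta(z)=\frac{z\bar\zeta-a}{1-az\bar\zeta}.
$$

The time constant $T$ is comparable to $\rho/(\rho-1)$. Direct calculation gives

$$
b_\zeta(\zeta e^{jt})=e^{js},\qquad \tan(s/2)=T\tan(t/2). \tag{2}
$$

Thus $b_\zeta$ maps $\mathbb T$ onto itself, sends $\zeta$ to $1$, and stretches arcs by a factor of at most $T$. Define the *leverage* by

$$
\frac1{\Lambda_m(\zeta)}=\min_{F\in\mathcal P_m,\;F(1)=1}\;\sum_{z\in\mathcal Z}|F(b_\zeta(z))|^2 . \tag{3}
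$$

It is nondecreasing in $m$, and $\Lambda_m(z_r)\le1$. When it is finite, the Riesz representation theorem gives weights $c_z$ with

$$
\sum_{z\in\mathcal Z}c_zF(b_\zeta(z))=F(1)\quad(F\in\mathcal P_m),\qquad \sum_{z\in\mathcal Z}|c_z|^2=\Lambda_m(\zeta). \tag{4}
$$

These weights are the minimum-norm solution of a linear system.

**Lemma 1** (Proof in Appendix II). *Let $m\ge1$. If $2mT\bar h\le1$, then $\Lambda_m(\zeta)\le2mT\bar h$ for all $\zeta\in\mathbb T$. On every grid,*

$$
\Lambda_m(z_r)\le\min\big\{1,\;2mT\bar h,\;62m^2h\max(T,4/W)\big\}.
$$

### C. Order Selection

Given candidates $\hat x_1,\dots,\hat x_L$ in a normed space and radii $\epsilon_1\le\dots\le\epsilon_L$, *Lepski's rule* picks the smallest $\hat k$ such that $\|\hat x_{\hat k}-\hat x_k\|\le2\epsilon_k$ for all $k\ge\hat k$.

Suppose $\kappa\le L$ and $\|\hat x_k-x\|\le\epsilon_k$ for all $k\ge\kappa$. Then $\kappa$ passes the test, so $\hat k\le\kappa$ and

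$$
\|\hat x_{\hat k}-x\|\le3\epsilon_\kappa. \tag{5}
$$

## III. Low-Order Identification on Arbitrary Grids

### A. Problem Statement

The system $G_\star$ has order at most $\kappa$, where $\kappa\in\{1,\dots,M\}$ is unknown, and has no pole on the grid. We observe

$$\tilde w_{rs}=w_r^\star+v_{rs},\qquad w_r^\star=G_\star(z_r),\qquad 1\le r\le M,\quad 1\le s\le N.$$

**Assumption 1.** The $v_{rs}$ are independent, and $\mathbb E\exp\Re\langle X,v_{rs}\rangle\le\exp(\bar\eta^2\|X\|_F^2/2)$ for all complex $X$. The level $\bar\eta$ is known.

By Hoeffding's lemma, this includes the bounded zero-mean noise of [1].

Let $y_r=w_r^\star+\xi_r$ be the average of the measurements at $z_r$, and let $\sigma=\bar\eta/\sqrt N$. The $\xi_r$ satisfy Assumption 1 with $\sigma$ in place of $\bar\eta$. We extend $y$ and $\xi$ to $\mathcal Z$ by entrywise conjugation, so that $y(z)=G_\star(z)+\xi(z)$ on $\mathcal Z$.

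*Goal:* Estimate $w^\star$ with confidence $1-\delta$, for a given $\delta\in(0,1)$.

### B. Identification Algorithms

**Algorithm 1** (local fit; $\rho$ known). For a frequency $\zeta$ and a trial order $k$, put

$$n=802k,\qquad \omega(b)=\Big(\frac{1+b}2\Big)^{800k}.$$

Take the weights (4) with $m=2n$, and define $\mu(F)=\sum_{z\in\mathcal Z}c_zF(b_\zeta(z))y(z)$. Minimize

$$
J(w,Q)=\|w-\mu(\omega Q)\|+2^{-k}\max_{0\le i\le n}\|w-\mu(b^iQ)\| \tag{6}
$$

over matrices $w$ and polynomials $Q\in\mathcal P_n$ with $Q(1)=1$ and $\|Q-\omega\|_1\le2^{-k}$. This is a semidefinite program. Call the resulting matrix $\hat w_k(\zeta)$.

To obtain $\hat w_r$, apply Lepski's rule to $\hat w_k(z_r)$, $1\le k\le M$, with radii

$$50\sigma\sqrt{\Lambda_{1604k}(z_r)\big(p+\ln(M^2/\delta)\big)}.$$

The second algorithm uses the coordinates $x_r=\tan(\theta_r/2)$. A *segmentation* divides $x_1,\dots,x_M$ into consecutive runs and gives each run an *anchor* in $\{x_1,\dots,x_M\}$. The anchors must be nondecreasing from left to right.

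The space $V_\ell\subset\mathbb C^M$ of a segmentation consists of the vectors that agree, on each run with anchor $u$, with a linear combination of $(x-u)^i$, $|i|\le\ell$. Negative powers are read as zero at $x=u$.

**Algorithm 2** (global fit; SISO, no prior information). For $k=1,\dots,M$, put

$$L_k=\ln(eM/k),\qquad \beta_k^2=8\sigma^2\big(4M+\ln(2/\delta)\big)/k.$$

1. Find a complex polynomial $P$ and a real polynomial $D$, both of degree at most $4k$, such that for every $r$
$$D(x_r)\ge1,\qquad |\Re(P(x_r)-y_rD(x_r))|,\ |\Im(P(x_r)-y_rD(x_r))|\le2\beta_kD(x_r).$$
If this linear program is infeasible, let the $k$th candidate be $y$. Otherwise set $w^0_r=P(x_r)/D(x_r)$.
2. Minimize $\|y-w^0-v\|_2$ over $v\in V_{\lceil3L_k\rceil}$ and over all segmentations with at most $30000k$ runs. The $k$th candidate is $w^0+\hat v$.

Apply Lepski's rule to the candidates in the Euclidean norm, with radii $C_1\sigma\sqrt{kL_k+\ln(1/\delta)}$. The absolute constant $C_1$ is fixed in Section IV-E.

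In step 2, each pair of a run and an anchor gives one linear least-squares problem. Dynamic programming over the last endpoint, the last anchor and the number of runs then finds the exact minimum. Both algorithms therefore solve polynomially many convex problems of polynomial size.

## IV. Sample Complexity Analysis

Assumption 1 holds throughout. We state the results first and prove them afterward.

**Theorem 1.** *Let $G_\star\in\mathcal G(\kappa,\rho)$. On every grid, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $r$,*

$$
\|\hat w_r-w_r^\star\|\le150\,\bar\eta\sqrt{\frac{\Lambda_{1604\kappa}(z_r)\big(n_u+n_y+\ln(M^2/\delta)\big)}{N}}. \tag{7}
$$

**Remark 1.** On the equally spaced grid of [1] with $\delta_m\le\pi/M$, Lemma 1 turns (7) into

$$
\max_r\|\hat w_r-w_r^\star\|\le C\bar\eta\sqrt{\frac{\kappa T\,(p+\ln(M/\delta))}{MN}}.
$$

For any other margin $\delta_m$, the same bound holds with $\kappa^2$ in place of $\kappa$. For a fixed system, both bounds improve (1) by a factor of order at least $M$. Since $\Lambda_m(z_r)\le1$, the bound (7) is also never worse, up to a constant, than the standard bound for averaging.

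The guarantee extends to all frequencies.

**Corollary 1.** *Let $G_\star\in\mathcal G(\kappa,\rho)$ and $3208\,\kappa T\bar h\le1$. Without knowing $\kappa$, one can compute by semidefinite programming a stable rational $\hat G$ such that, with probability at least $1-\delta$,*

$$
\|\hat G-G_\star\|_\infty\le C\bar\eta\sqrt{\frac{\kappa T\bar h\,(p+\ln(\kappa T/\delta))}{N}}.
$$

For the Euclidean error, neither the poles nor the geometry of the grid matter.

**Theorem 2.** *Let $G_\star$ be any SISO system of order at most $\kappa$ with no pole on the grid. On every grid, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\|\hat w-w^\star\|_\infty\le\|\hat w-w^\star\|_2\le C\bar\eta\sqrt{\frac{\kappa\ln(eM/\kappa)+\ln(1/\delta)}{N}}. \tag{8}
$$

**Remark 2.** Compared with (1), the bound (8) removes the factor $\sqrt M$ and all dependence on $\rho$, $K$, $\delta_m$ and the mesh. The system may be unstable, and its poles may be arbitrarily close to each other or to the grid.

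The proofs have the following steps.

- Section IV-A constructs a denominator close to the fixed window $\omega$.
- Section IV-B uses it to prove Theorem 1.
- Section IV-C proves Corollary 1.
- Section IV-D approximates a bounded rational function using few runs.
- Section IV-E proves Theorem 2.

### A. A Denominator Close to a Fixed Window

**Lemma 2.** *Let $G\in\mathcal G(k,\rho)$ and $\zeta\in\mathbb T$. There are a polynomial $Q_0$ and a matrix polynomial $P_0$, of degrees at most $802k$, such that*

$$Q_0(1)=1,\qquad\|Q_0-\omega\|_1\le2^{-k},\qquad Q_0(b_\zeta)\,G=P_0(b_\zeta).$$

*Proof.* Write $G$ as a matrix polynomial of degree at most $k$ divided by $\prod_{i=1}^k(1-\lambda_iz)$, where $|\lambda_i|\le\sqrt a$. Substitute $z=\zeta(b+a)/(1+ab)$ and put $t=1-b$. Then

$$
(1+ab)(1-\lambda_iz)=(1+a)(1-\lambda_i\zeta)(1-\alpha_it),\qquad
\alpha_i=\frac{a-\lambda_i\zeta}{(1+a)(1-\lambda_i\zeta)}.
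$$

Since $\Re(\lambda_i\zeta)\le\sqrt a\le(1+a)/2$, the point $\lambda_i\zeta$ is at least as close to $a$ as to $1$. Hence $|\alpha_i|\le1$. Multiplying the numerator and denominator by $(1+ab)^k$ gives $G=P_1/q$, where $\deg P_1\le k$ and $q=\prod_i(1-\alpha_it)$.

Let $S$ be the Taylor polynomial of $1/q$ in $t$ of degree $k-1$. The coefficients of $q$ and $S$ are dominated by those of $(1+t)^k$ and $(1-t)^{-k}$. Evaluating these majorants at $t=1/2$ gives

$$
qS=1+\sum_{i=k}^{2k-1}\gamma_it^i,\qquad\sum_i|\gamma_i|2^{-i}\le3^k.
$$

The binomial coefficients are unimodal, so, in the variable $b$,

$$
\Big\|(1-b)\Big(\frac{1+b}2\Big)^{400}\Big\|_1=2\binom{400}{200}2^{-400}\le\frac2{\sqrt{200\pi}}<\frac1{12}.
$$

Submultiplicativity yields $\|t^i\omega\|_1\le12^{-i}$ for $i\le2k$. Take $Q_0=\omega qS$ and $P_0=\omega SP_1$. Their degrees are less than $802k$, and

$$\|Q_0-\omega\|_1\le\sum_i|\gamma_i|12^{-i}\le3^k6^{-k}=2^{-k}.\qquad\blacksquare$$

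### B. Sampled-Frequency Estimation Error

**Lemma 3.** *Let $G_\star\in\mathcal G(k,\rho)$ and $\Lambda=\Lambda_{1604k}(\zeta)<\infty$. With probability at least $1-\delta$,*

$$\|\hat w_k(\zeta)-G_\star(\zeta)\|\le50\sigma\sqrt{\Lambda\,(p+\ln(1/\delta))}.$$

*Proof.* Define $\nu$ as $\mu$, with $\xi$ in place of $y$. Lemma 2 and (4) give

$$
\mu(FQ_0)=F(1)G_\star(\zeta)+\nu(FQ_0),\qquad F\in\mathcal P_n. \tag{9}
$$

Put

$$A=\|\nu(\omega^2)\|,\qquad B=2^{-k}\max_{0\le i\le2n}\|\nu(b^i)\|.$$

Since $\|\omega\|_1=1$ and $\|Q_0\|_1\le3/2$, equation (9) implies

$$J(G_\star(\zeta),Q_0)\le(A+B)+\tfrac32B.$$

Let $(\hat w,\hat Q)$ minimize (6). Write $Q_0=\omega+\sum_id_ib^i$, so that $\sum_i d_i=0$ and $\sum_i|d_i|\le2^{-k}$. Then

$$
\hat w-\mu(Q_0\hat Q)=\hat w-\mu(\omega\hat Q)+\sum_id_i\big(\hat w-\mu(b^i\hat Q)\big).
$$

The right side has norm at most $J(\hat w,\hat Q)\le A+\frac52B$. By (9), the left side equals $\hat w-G_\star(\zeta)-\nu(Q_0\hat Q)$. Also $\|Q_0\hat Q-\omega^2\|_1\le\frac52\,2^{-k}$, so $\|\nu(Q_0\hat Q)\|\le A+\frac52B$. Therefore

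$$
\|\hat w-G_\star(\zeta)\|\le2A+5B. \tag{10}
$$

If $|F|\le1$ on $\mathbb T$, then $\nu(F)=\sum_r(g_r\xi_r+g_r'\bar\xi_r)$ with $\sum_r(|g_r|^2+|g_r'|^2)\le\Lambda$. We have

$$\Re\langle X,g_r\xi_r+g_r'\bar\xi_r\rangle=\Re\langle\bar g_rX+g_r'\bar X,\xi_r\rangle.$$

Hence $\nu(F)$ is sub-Gaussian with variance proxy $2\sigma^2\Lambda$. By Lemma 6 in Appendix I, $\|\nu(F)\|\le4\sigma\sqrt{\Lambda(5p+t)}$ with probability at least $1-e^{-t}$.

Use $t=\ln(2/\delta)$ for $F=\omega^2$, and $t=\ln(3210k/\delta)$ for each of the $2n+1$ monomials. Since $p\ge2$, with probability at least $1-\delta$ the quantities $A$ and $B$ are at most $9.3$ and $6.1$ times $\sigma\sqrt{\Lambda(p+\ln(1/\delta))}$, respectively. Substitute in (10). $\blacksquare$

*Proof of Theorem 1.* Apply Lemma 3 with failure probability $\delta/M^2$ to each $z_r$ and each $k\in\{\kappa,\dots,M\}$. Then use (5). $\blacksquare$

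### C. Extension to All Frequencies

**Lemma 4** (Proof in Appendix II). *Let $G\in\mathcal G(k,\rho)$ and $n\ge8kT$. There is a real $Q_0\in\mathcal P_n$ with $\|Q_0-1\|_1\le1/2$ such that $Q_0G$ is a polynomial of degree at most $n$.*

*Proof of Corollary 1.* For each integer $1\le k\le1/(3208T\bar h)$, put $n=\lceil8kT\rceil$ and $\zeta_i=e^{j\pi i/(22n)}$ for $0\le i\le22n$. Define

$$
\delta_k=\frac{\delta}{2k^2(22n+1)},\qquad \epsilon_k=50\sigma\sqrt{3208kT\bar h\,(p+\ln(1/\delta_k))}.
$$

By Lemmas 1 and 3, with probability at least $1-\delta$ we have $\|\hat w_k(\zeta_i)-G_\star(\zeta_i)\|\le\epsilon_k$ for all $i$ and all $k\ge\kappa$ in this range.

Choose a real matrix polynomial $\hat P$ and a real polynomial $\hat Q$, of degrees at most $n$ and with $\|\hat Q-1\|_1\le1/2$, to minimize

$$\max_i\|\hat P(\zeta_i)-\hat Q(\zeta_i)\hat w_k(\zeta_i)\|.$$

The model $\hat G_k=\hat P/\hat Q$ is stable because $|\hat Q|\ge1/2$ on the closed unit disk.

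Let $k\ge\kappa$. By Lemma 4, the minimum is at most $\frac32\epsilon_k$. Thus $E=\hat P-\hat QG_\star$ satisfies $\|E(\zeta_i)\|\le3\epsilon_k$, and the same holds at $\bar\zeta_i$. Since $Q_0E$ is a polynomial of degree at most $2n$, Bernstein's inequality gives

$$
\|E'\|_\infty\le2\big(\|(Q_0E)'\|_\infty+\|Q_0'E\|_\infty\big)\le2(3n+n/2)\|E\|_\infty=7n\|E\|_\infty.
$$

Every point of $\mathbb T$ is within $\pi/(44n)$ of some $\zeta_i$ or $\bar\zeta_i$, and $7\pi/44<1/2$. Hence $\|E\|_\infty\le6\epsilon_k$ and $\|\hat G_k-G_\star\|_\infty\le12\epsilon_k$. Lepski's rule with radii $12\epsilon_k$ completes the proof. $\blacksquare$

### D. Piecewise Laurent Approximation

The number of runs in the next lemma is linear in the degree and does not depend on the grid or the accuracy.

**Lemma 5.** *Let $g$ be a rational function of degree at most $d$, where $d\ge1$, that is finite at $x_1,\dots,x_M$. Suppose $|g(x_r)|\le1$ for all but at most $d$ indices. There is a segmentation with at most $6000d$ runs such that, for every $\ell$, some $v\in V_\ell$ satisfies*

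$$\max_r|g(x_r)-v_r|\le C(2/3)^\ell.$$

*Proof.* We may assume that $g$ is not constant. The set $S=\{z\in\mathbb C:g(z)\in\{2,3,\infty\}\}$ then has at most $3d$ points.

*Anchors.* Let $U$ consist of:

- the points $x_1$ and $x_M$;
- the grid points where $|g|>1$;
- for each $z\in S$, the nearest grid points weakly to the left and to the right of $\Re z$, when they exist.

Then $|U|\le9d$. Each point of $U$ forms a run by itself, is its own anchor, and is fitted exactly.

Let $u<u'$ be consecutive points of $U$ with grid points between them. The strip $u<\Re z<u'$ does not meet $S$, since otherwise a grid point in $(u,u')$ would belong to $U$. Give the anchor $u$ to the points in $(u,(u+u')/2]$, and the anchor $u'$ to the others. We treat the first half-gap; the second is symmetric.

*Runs.* For each integer $i$ with $2^i\le(u'-u)/2$, the *shell* $(u,i)$ consists of the grid points of this half-gap with $2^i\le x-u<2^{i+1}$. It may be empty. Call it *bad* if

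$$
2^{i-2}\le|z-u|\le2^{i+3}\quad\text{for some }z\in S, \tag{11}
$$

and *good* otherwise. Form one run from each bad shell and one from each maximal block of consecutive good shells. Discard empty runs.

*Counting.* Choose maximal $2^i$-separated subsets $\mathcal N_i$ of $S\cup U$, for $i\in\mathbb Z$, such that $\mathcal N_{i+1}\subset\mathcal N_i$. This can be done by starting from a single point for large $i$ and proceeding downward. Every point of $S\cup U$ is at distance less than $2^i$ from $\mathcal N_i$.

For a bad shell, take $z$ as in (11), and take points of $\mathcal N_{i-3}$ at distance less than $2^{i-3}$ from $u$ and from $z$. These two points are distinct and less than $2^{i+4}$ apart, so they do not both belong to $\mathcal N_{i+4}$. We can therefore charge the shell to a point $q\in\mathcal N_{i-3}\setminus\mathcal N_{i+4}$ with $|q-u|\le2^{i+4}$.

A given $q$ is charged for at most seven values of $i$. For fixed $i$, the anchors that have a shell of index $i$ on their right are $2^{i+1}$-separated, so at most $17$ of them charge $q$. Counting both sides gives at most $2\cdot12d\cdot7\cdot17=2856d$ bad shells.

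A half-gap with $b$ bad shells has at most $2b+1$ runs. The total number of runs is therefore at most $9d+18d+5712d\le6000d$.

*Approximation.* Let $u+t_-\le u+t_+$ be the extreme points of a run. We have $|g|\le1$ at both.

If the run is a bad shell, then $t_+<2t_-$. The open disk with center $u+t_+$ and radius $t_+$ lies in the strip, so there $g$ is holomorphic and omits $2$ and $3$. Schottky's theorem (Appendix I) gives $|g|\le C$ on the concentric disk of radius $3t_+/4$. The run lies within $t_+/2$ of the center. The Taylor polynomial of degree $\ell$ thus has error at most $C(2/3)^\ell$ on it.

If the run is a block of good shells, then the annulus $t_-/4<|z-u|<4t_+$ avoids $S$. For $t=t_-$ and $t=t_+$, apply Schottky's theorem to $z\mapsto g(u+tz)$ on the fixed domain $1/4<|z|<4$, with base point $1$. This gives $|g|\le C$ on the circles $|z-u|=t_-/2$ and $|z-u|=2t_+$. The Laurent coefficients of $g$ about $u$ therefore satisfy

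$$|g_i|\le C(2t_+)^{-i},\qquad|g_{-i}|\le C(t_-/2)^i\qquad(i\ge0).$$

Truncation to $|i|\le\ell$ has error at most $C2^{-\ell}$ on the run. $\blacksquare$

### E. Euclidean Estimation Error

*Proof of Theorem 2.* For each $k$, put $s=\min(M,30000k)$ and $\ell=\lceil3L_k\rceil$. A segmentation with at most $s$ runs is determined by two nondecreasing sequences, its right endpoints and its anchors, padded to length $s$ by repetition. There are thus at most

$$\binom{M+s-1}{s}^2\le(2eM/s)^{2s}\le e^{CkL_k}$$

such segmentations. Each space $V_\ell$ has dimension at most $s(2\ell+1)\le CkL_k$.

Use Lemma 6 and a union bound, allotting failure probability $\delta/2$ to $\|\xi\|_2$ and $e^{-k}\delta/2$ to the order $k$. With probability at least $1-\delta$, for all $k$,

$$
\|\xi\|_2^2\le k\beta_k^2,\qquad\|\Pi\xi\|_2\le C\sigma\sqrt{kL_k+\ln(1/\delta)}, \tag{12}
$$

where $\Pi$ ranges over the orthogonal projections onto sums of two such spaces. The rest of the proof is deterministic. Fix $k\ge\kappa$.

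*Step 1 is feasible.* By (12), the set $O=\{r:|\xi_r|>\beta_k\}$ has at most $k$ elements. The function $f(x)=G_\star\big(\frac{1+jx}{1-jx}\big)$ has degree at most $k$ and satisfies $f(x_r)=w_r^\star$. Let $q$ be its reduced denominator. For small $\varepsilon>0$, the function

$$
f(x)+\sum_{r\in O}\frac{\xi_r\,\varepsilon^2}{(x-x_r)^2+\varepsilon^2}
$$

is within $2\beta_k$ of $y$ at every grid point. On the real line it equals $P/D$, where

$$D=|q|^2\prod_{r\in O}\big((x-x_r)^2+\varepsilon^2\big).$$

Both degrees are at most $4k$, and $D$ is real and positive on the grid. Rescaling $P$ and $D$ gives a feasible point.

*The residual is well approximated.* For the solution returned by step 1, put $g=f-P/D$. Its degree is at most $5k$, and $|g(x_r)|\le(1+2\sqrt2)\beta_k\le4\beta_k$ for $r\notin O$. Identify $g$ with its vector of samples. Since $(2/3)^\ell\le k/M$, Lemma 5 gives a vector $v_0$, admissible in step 2, with

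$$
\|g-v_0\|_2\le C\beta_k\sqrt M\,\frac kM\le C\sigma\sqrt{k+\ln(1/\delta)}.
$$

*Least squares.* We have $y-w^0=g+\xi$. Comparing $\hat v$ with $v_0$ gives

$$\|\hat v-v_0\|_2^2\le2\Re\langle\hat v-v_0,\;g-v_0+\xi\rangle.$$

The vector $\hat v-v_0$ lies in a sum of two admissible spaces. Hence

$$
\|w^0+\hat v-w^\star\|_2=\|\hat v-g\|_2\le3\|g-v_0\|_2+2\|\Pi\xi\|_2\le C_1\sigma\sqrt{kL_k+\ln(1/\delta)}.
$$

This defines $C_1$. The dependence of $g$ on the noise is harmless because (12) is uniform. Finally, $kL_k$ is nondecreasing for $k\le M$, so (5) gives (8). $\blacksquare$

## V. Lower Bounds

### A. Bounds for All Estimators

**Theorem 3.** *Let $2\le\kappa\le M$ and $\delta\le1/4$. Let the real and imaginary parts of all noise entries be independent $\mathcal N(0,\bar\eta^2)$ variables. Suppose an estimator has error at most $\epsilon$, with probability at least $1-\delta$, for every system in the class indicated.*

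1. *For the error at $z_r$ over $\mathcal G(\kappa,\rho)$, on every grid,*
$$\epsilon\ge c\sigma\sqrt{\Lambda_{\lfloor\kappa/2\rfloor}(z_r)\,(p+\ln(1/\delta))}.$$
2. *For the largest error on the grid over $\mathcal G(\kappa,\rho)$, if $3208\kappa T\bar h\le1$ and $h_0=\min_r(\theta_{r+1}-\theta_r)$,*
$$\epsilon\ge c\sigma\sqrt{\kappa Th_0\,(p+\ln(\kappa T/\delta))}.$$
3. *For the Euclidean error over all stable SISO systems of order at most $\kappa$, on every grid,*
$$\epsilon\ge c\sigma\sqrt{\kappa\ln(eM/\kappa)+\ln(1/\delta)}.$$

Part 1 matches Lemma 3 up to a constant factor in the order of the leverage, and part 3 matches Theorem 2. Part 2 matches Corollary 1 whenever $h_0\asymp\bar h$. On such grids, the total number of measurements needed for $\mathcal H_\infty$ accuracy $\epsilon$ has threshold

$$MN\asymp\frac{\bar\eta^2\kappa T\,\big(n_u+n_y+\ln(\kappa T/\delta)\big)}{\epsilon^2}.$$

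*Proof.* We apply Lemma 7 of Appendix I. Put $m=\lfloor\kappa/2\rfloor$. By the packing results there, we can choose at least $e^{p/16}$ real matrices $U_i$, all supported on one common row or column, of unit norm and pairwise at least $1$ apart.

*Part 1.* Let $F$ attain the minimum in (3) at $z_r$. Write $F\circ b_{z_r}=f_1+jf_2$, where

$$f_1(z)=\tfrac12\Big(F(b_{z_r}(z))+\overline{F(b_{z_r}(\bar z))}\Big).$$

Both $f_1$ and $f_2$ are real systems of order at most $2m$, with poles of modulus $\rho^2$. One of them, call it $f$, has $|f(z_r)|\ge1/2$. By the symmetry of $\mathcal Z$, it also has $\sum_s|f(z_s)|^2\le1/\Lambda_m(z_r)$. Apply Lemma 7 to the systems $fU_i$.

*Part 2.* Let $F(b)=\frac{1+b}{2m}\sum_{i=0}^{m-1}b^i$. Then $F(1)=1$, and (2) gives

$$
|F(b_\zeta(\zeta e^{jt}))|\le\min\Big\{1,\frac{|\cot(t/2)|}{mT}\Big\}. \tag{13}
$$

The system $f_\zeta=F\circ b_\zeta+F\circ b_{\bar\zeta}$ is real and has order at most $2m$. Summing (13) over the $h_0$-separated grid gives $\sum_r|f_\zeta(z_r)|^2\le C/(\kappa Th_0)$.

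By the bound on $\bar h$, there are at least $\max(1,c\kappa T)$ grid points $\zeta$ whose angles are within $1/5$ of $\pi/2$ and pairwise at least $8/(mT)$ apart. For distinct such points, (13) and $\tan(1/5)<1/4$ give

$$|f_\zeta(\zeta)|\ge3/4,\qquad|f_{\zeta'}(\zeta)|\le1/2.$$

Thus zero and the systems $f_\zeta U_i$ are pairwise at least $1/4$ apart. Apply Lemma 7.

*Part 3.* Let $v\in\mathbb R^M$ be $m$-sparse and $0<\lambda<1$. The system

$$\sum_rv_r\Big(\frac{1-\lambda}{1-\lambda\bar z_rz}+\frac{1-\lambda}{1-\lambda z_rz}\Big)$$

is real and stable, and has order at most $2m$. Its samples tend to $v$ as $\lambda\uparrow1$. Approximate each vector of the sparse packing in Appendix I to within $1/8$, and apply Lemma 7. $\blacksquare$

**Remark 3.** The test systems scale as $N^{-1/2}$. For large $N$, those in parts 1 and 2 therefore also satisfy any prescribed bound $K$.

For SISO systems and large $N$, all three bounds also hold under the bounded noise of [1]. Let the real and imaginary parts of each observation independently take the values $\pm\bar\eta/3$, with the required means. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $9\sigma^{-2}\sum_r|G(z_r)|^2$ relative to the zero system, so only the constant in Lemma 7 changes.

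### B. A Limitation of the Loewner Estimator

Let

$$\mathcal L(w)_{rs}=\frac{\bar w_r-w_s}{\bar z_r-z_s},\qquad R(w)=\|\mathcal L(w)\|_*,\qquad\mathbf Q_{rs}=\frac1{1-z_r\bar z_s/\rho^2}.$$

LNNM [1] minimizes $\frac\tau MR(w)+\frac N2\|w-y\|_2^2$ subject to

$$\mathbf Q-K^{-2}\operatorname{diag}(w)\,\mathbf Q\operatorname{diag}(w)^*\succeq0.$$

**Proposition 1.** *Let $G_\star(z)=z$ and $K>\rho$, and let the $v_{rs}$ be independent and uniform on $\{\pm\bar\eta\}$. Take an equally spaced grid of [1] with $M\ge10^4$. For all sufficiently large $N$, with probability at least $1/2$, LNNM satisfies for every $\tau\ge0$*

$$\|\hat w-w^\star\|_2\ge\sigma\sqrt M/100,\qquad\|\hat w-w^\star\|_\infty\ge\sigma/100.$$

*Proof.* The set $I=\{r:|z_r-j|\le2^{-1/2}\}$ has at least $M/4$ elements. For $v$ supported on $I$, we have $\mathcal L(v)=-X-X^*$, where

$$X_{rs}=\frac{v_s}{\bar z_r-z_s}=\sum_{i\ge0}\frac{v_s(z_s-j)^i}{(\bar z_r-j)^{i+1}}.$$

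Since $|\bar z_r-j|\ge\sqrt2$, the $i$th term is a rank-one matrix of norm at most $2^{-i}\sqrt{M/2}\,\|v\|_2$. Thus $R(v)\le3\sqrt M\|v\|_2$.

We have $\mathbb E\xi_r^2=\sigma^2$ and $\operatorname{Var}\xi_r^2\le2\sigma^4$. By Chebyshev's inequality, with probability at least $1/2$,

$$|\langle\xi,w^\star\rangle|\le2\sigma\sqrt M,\qquad\|\xi\|_2\le2\sigma\sqrt M,\qquad\|\xi_I\|_2\ge\sigma\sqrt M/4.$$

On this event, suppose $d=\hat w-w^\star$ has $\|d\|_2<\sigma\sqrt M/100$. At $w^\star$, we have $R(w^\star)=M$, and the constraint matrix equals

$$\mathbf 1\mathbf 1^\top+(\rho^{-2}-K^{-2})\operatorname{diag}(w^\star)\,\mathbf Q\operatorname{diag}(w^\star)^*\succ0.$$

For large $N$, the constraint is therefore inactive at $\hat w$, and also $R(\hat w)\ge M/2$ and $\sigma\le1/2$. Hence $\xi-d\in t\,\partial R(\hat w)$, where $t=\tau/(MN)$.

Because $R$ is a seminorm, this inclusion gives $\|(\xi-d)_I\|_2\le3t\sqrt M$ and

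$$tM/2\le tR(\hat w)=\Re\langle\xi-d,w^\star+d\rangle\le2\sqrt M(\sigma+\|d\|_2).$$

Together these yield $\sigma\sqrt M/4\le12\sigma+13\|d\|_2$, which contradicts $M\ge10^4$. The second claim follows from the first. $\blacksquare$

## VI. Conclusions

The growth with $M$ in (1) is not inherent in the identification problem. On every grid, the minimax squared Euclidean error for SISO systems of order $\kappa\ge2$ is of order $\bar\eta^2\kappa\ln(eM/\kappa)/N$ at fixed confidence, and a tractable estimator attains it. With a known stability margin, the error at each frequency is controlled by a leverage score, also for MIMO systems.

Three limitations remain. Our constants are large, and we make no claim about numerical performance. On very irregular grids, $\Lambda_{1604\kappa}$ and $\Lambda_{\lfloor\kappa/2\rfloor}$ may differ by more than a constant factor. Finally, Theorem 2 applies entrywise to MIMO systems, but we have not determined the optimal dependence of the Euclidean error on $n_u$ and $n_y$.

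## Appendix I. Technical Background

### A. Concentration and Testing

**Lemma 6.** *Suppose $\mathbb E\exp\Re\langle X,Z\rangle\le\exp(s^2\|X\|_F^2/2)$ for all $X$. Each of the following holds with probability at least $1-e^{-t}$.*

- *If $Z$ is an $n_y\times n_u$ matrix, then $\|Z\|^2\le8s^2(5p+t)$.*
- *If $Z$ is a vector and $\Pi$ is a fixed orthogonal projection of complex rank $d$, then $\|\Pi Z\|_2^2\le8s^2(4d+t)$.*

*Proof.* For matrices, use $1/4$-nets of the two unit spheres, which give at most $81^p$ pairs. For vectors, use a $1/2$-net with at most $25^d$ points. In each case the norm is at most twice the largest of the corresponding values $\Re\langle X,Z\rangle$, where $\|X\|_F=1$. Each value exceeds $x$ with probability at most $e^{-x^2/(2s^2)}$. Take a union bound. $\blacksquare$

The next lemma is a standard form of Fano's method; compare [14, Ch. 2].

**Lemma 7.** *Assume the noise of Theorem 3 and $\delta\le1/4$. Let the class contain all nonnegative multiples of $G_1,\dots,G_L$. Suppose $0,G_1,\dots,G_L$ are pairwise at least $\Delta$ apart in the error seminorm, and $\sum_r\|G_i(z_r)\|_F^2\le H$ for all $i$. Then*

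$$\epsilon\ge c\sigma\Delta\sqrt{\ln(L/\delta)/H}.$$

*Proof.* Choose $t$ with $t^2H/(2\sigma^2)=\frac15\ln(L/\delta)$. Let $\mathbb P_i$ be the law of the data under $tG_i$, with $G_0=0$. Then $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac15\ln(L/\delta)$.

If $\epsilon<t\Delta/2$, the success events $E_0,\dots,E_L$ are disjoint. Some $i\ge1$ then has $\mathbb P_0(E_i)\le\delta/L$, while $\mathbb P_i(E_i)\ge3/4$. Data processing gives

$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\tfrac34\ln(L/\delta)-\ln2\ge\tfrac14\ln(L/\delta),$$

a contradiction. $\blacksquare$

### B. Classical Results

*Packings* [14, Lemmas 4.7 and 4.10]. The set $\{\pm d^{-1/2}\}^d$ contains at least $e^{d/8}$ vectors that are pairwise at least $1$ apart. For $m\le M$, there are at least $\exp(cm\ln(eM/m))$ unit $m$-sparse vectors in $\mathbb R^M$ that are pairwise at least $1/2$ apart.

*Schottky's theorem* [15, Ch. XII]. Fix a domain $\Omega$, a point $z_0\in\Omega$ and a compact set $E\subset\Omega$. The holomorphic functions $g$ on $\Omega$ that omit $2$ and $3$ and satisfy $|g(z_0)|\le1$ are uniformly bounded on $E$. This form follows from the version for a disk by a finite chain of disks.

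*Pommerenke's inequality* [16]. If $\Gamma\subset\mathbb C$ is compact and connected with positive diameter, and $F\in\mathcal P_m$, then

$$\max_\Gamma|F'|\le\frac{em^2}{2\operatorname{cap}\Gamma}\max_\Gamma|F|\le\frac{2em^2}{\operatorname{diam}\Gamma}\max_\Gamma|F|.$$

## Appendix II. Supporting Results

*Proof of Lemma 1.* The points of $b_\zeta(\mathcal Z)$ divide $\mathbb T$ into arcs of length at most $g=T\bar h$. For $F\in\mathcal P_m$, let $\tilde F$ equal, on each arc, the value of $F$ at its first endpoint. With $L_2$ norms taken in arc length, Cauchy–Schwarz and Parseval give

$$\|F-\tilde F\|_{L_2}\le g\|F'\|_{L_2}\le gm\|F\|_{L_2}.$$

If $2mg\le1$, then $\|F\|_{L_2}\le2\|\tilde F\|_{L_2}$, and so

$$|F(1)|^2\le\frac{m+1}{2\pi}\|F\|_{L_2}^2\le2mg\sum_{z\in\mathcal Z}|F(b_\zeta(z))|^2.$$

This proves the first assertion. If $2mg>1$, then $\Lambda_m(z_r)\le1<2mg$.

For the remaining bound, let $\Gamma$ be the image under $b_{z_r}$ of the band from $z_1$ to $z_M$. The band contains a point at angle $W/2$ from $z_r$, so (2) gives

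$$d:=\operatorname{diam}\Gamma\ge\sqrt2\min(1,TW/4).$$

Let $F(1)=1$. By Pommerenke's inequality, $|F|\ge1/2$ on a subarc of $\Gamma$ of length $d/(4em^2)$ adjacent to a maximum point of $|F|$. This subarc contains at least $\gamma-1$ images of grid points, where $\gamma=d/(4em^2Th)$.

If $\gamma\ge2$, it follows that $\Lambda_m(z_r)\le8/\gamma$. If $\gamma<2$, the same inequality follows from $\Lambda_m(z_r)\le1$. Finally, $8/\gamma\le62m^2h\max(T,4/W)$. $\blacksquare$

*Proof of Lemma 4.* Let $q(z)=\det(I-z\mathbf A)=\prod_{i=1}^k(1-\lambda_iz)$. Let $V$ be the space of real sequences $f$ whose generating function $F=\sum_{t\ge0}f_tz^t$ has the form $P/q$ with $\deg P<k$. These sequences are bounded, and they include every entry of $(\mathbf A^t)_{t\ge0}$. Put

$$B(z)=\prod_{i=1}^k\frac{z-\bar\lambda_i}{1-\lambda_iz}=\sum_{s\ge0}B_sz^s,\qquad R=\sqrt\rho.$$

Each factor has the expansion $-\bar\lambda+(1-|\lambda|^2)\sum_{s\ge1}\lambda^{s-1}z^s$. Since $|\lambda|\le R^{-2}$, we have $(1-|\lambda|)/(1-|\lambda|R)\le2$. Therefore

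$$\sum_s|B_s|\le3^k,\qquad\sum_s|B_s|R^s\le(5R)^k.$$

The function $H=F/B=P/\prod_i(z-\bar\lambda_i)$ has only negative Fourier modes. On $\mathbb T$ it equals $F\bar B$, so its coefficients have modulus at most $3^k\sup|f|$. From $F=BH$ we obtain

$$|f_t|\le3^k\sup|f|\sum_{s>t}|B_s|\le15^kR^{k-t}\sup|f|.$$

Now $\ln R\ge1/(2T)$, so for $t\ge n\ge8kT$ the factor is at most $(15e^{-7/2})^k<1/2$. Consequently

$$|f_n|\le\tfrac12\max_{0\le t<n}|f_t|\qquad(f\in V).$$

By the Hahn–Banach theorem, there are real $\phi_1,\dots,\phi_n$ with $\sum_i|\phi_i|\le1/2$ and $f_n=\sum_i\phi_if_{n-i}$ for all $f\in V$. Hence $\mathbf A^n=\sum_i\phi_i\mathbf A^{n-i}$. For $Q_0=1-\sum_i\phi_iz^i$, the product $Q_0(z)(I-z\mathbf A)^{-1}$ is then a polynomial of degree less than $n$, which proves the lemma. $\blacksquare$
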